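# Inverse Filtering for Hidden Markov Models with Unknown Dynamics and Unknown Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Mattila, Rojas, Krishnamurthy and Wahlberg showed that the observation matrix of a *hidden Markov model* (HMM) can be recovered from the output of its filter if the output is exact, the transition matrix is known, and the observation matrix has full column rank. We remove the three conditions together, for every positive HMM with invertible dynamics and non-parallel likelihood columns whose posteriors span the whole space. The data are one path of $N$ posteriors, corrupted by centered i.i.d. noise of unknown law that need not be small. An explicit estimator *i)* finds the number of observation symbols, *ii)* estimates both matrices with error $O(N^{-1/2})$, and *iii)* recovers the observations at all times where the noise is small. When the readings are probability vectors, the guarantee is non-asymptotic. Its sample size and running time are polynomial in the dimensions and condition numbers for a fixed moment order, and order three suffices under full column rank. We also determine the optimal error at noise level $\sigma$. For the observation matrix it is of order $\sigma/\sqrt N$ under full column rank and $1/\sqrt N$ otherwise.

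## 1 Introduction

A *hidden Markov model* (HMM) consists of a Markov chain with transition matrix $P$ and a sensor that reports on the chain through an observation matrix $B$. The *HMM filter* turns the reports into posterior distributions of the state. Mattila, Rojas, Krishnamurthy and Wahlberg [1] asked whether this computation can be reversed. Their main result [1, Theorem 3] gives the following answer for positive $P$ and $B$:

> *If $P$ is known and $B$ has full column rank, a long enough sequence of exact posteriors determines $B$ and the observations, up to a relabelling of the symbols.*

Each hypothesis has a role in their proof. An exact update, together with $P$, reveals the direction of one column of $B$, and the rank condition then fixes the lengths of the columns. For noisy posteriors they suggest clustering the perturbed directions. They give no error bound, and the clusters overlap once the noise is large. We treat the following problem:

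> *From one sequence of noisy posteriors, estimate $P$, $B$ and the observations, without knowing the noise law or the number of symbols, and without a rank condition on $B$.*

**Applications**  The uses proposed in [1, 2] include diagnosing a sealed sensing device and calibrating the sensor of an adversary. In both, the model inside the filter is usually undisclosed, and its output is read through a channel of unknown quality. Full column rank also excludes every sensor with more symbols than the chain has states.

**Contributions**

1. We give an estimator of $(P,B)$ with a finite-sample error bound of order $N^{-1/2}$. The bound is uniform over all centered i.i.d. noise laws that keep the readings in the simplex (Theorem 1). A variant has the same rate for unbounded noise, including Gaussian noise of any variance (Theorem 2).
2. For small noise of size $\sigma$, a linear refinement reduces the error to order $\sigma/\sqrt N$ (Theorem 3). At $\sigma=0$ it gives the conclusion of [1, Theorem 3] without knowledge of $P$.
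3. We prove matching lower bounds in $N$ and $\sigma$ (Theorem 4). They show that the rank condition of [1] is necessary for exact recovery of $B$, although estimation does not need it.

**Related work**  The closest result is the sequel [2], in which $P$ is unknown. It proves that $P$ and $B$, both of full column rank, are determined by exact labelled updates at suitably placed posteriors. The labels are sought by a convex relaxation followed by a heuristic, with no guarantee of success. Section 4.2 uses the linear form of the update and the factorization from [2]. That paper also allows mismatched filters, whereas we keep the matched filter of [1]. To our knowledge, no finite-sample error bound was known for inverse HMM filtering from noisy posteriors, even with $P$ given.

Gassiat, Le Corff and Lehéricy [3] prove identifiability and consistency for a general stationary Markov chain observed in additive noise of unknown law, under tail and dependence conditions. Their estimators are global optimizers of a contrast or a likelihood. They note that a parametric rate requires a separate proof that a Hessian is nonsingular.

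Several of our tools are borrowed. We estimate $P$ by instrumental variables [4]. Recovering a noise law from a second measurement goes back to Kotlarski [5]. It was developed into root-$N$ estimators by Hausman et al. [6] and Schennach [7], and related moment corrections are used for switched linear systems in [8]. Negative moments are obtained from a Laplace transform in [9]. Unbiased estimators of a reciprocal under Gaussian noise are studied in [10], where they have infinite variance. The tensor decomposition is simultaneous diagonalization with whitening and flattening [11–13]. That the distribution of posteriors encodes the signal structure is familiar in economics [14].

Two points are specific to our argument. The next output of a Bayesian filter supplies the second measurement. Positivity of $P$ then makes the resulting deconvolution stable, uniformly in the noise law (Lemma 4).

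## 2 Preliminaries

We write $\Delta$ for the probability simplex in $\mathbb R^X$, $\mathbb 1$ for the all-ones vector, $e_i$ for the coordinate vectors, $\mathrm I\{\cdot\}$ for an indicator and $\dagger$ for the pseudoinverse. An unmarked norm is Euclidean or spectral.

### 2.1 The model and its filter

The HMM has $X\ge2$ states, $Y\ge2$ symbols and initial distribution $\pi_0$. The matrices $P\in\mathbb R^{X\times X}$ and $B=[b_1\dots b_Y]\in\mathbb R^{X\times Y}$ are row-stochastic. With $A_y=\operatorname{diag}(b_y)P^T$, the posteriors given the observations $y_1,y_2,\dots$ satisfy

$$\pi_k=T_{y_k}(\pi_{k-1}),\qquad T_y(\pi)=\frac{A_y\pi}{\mathbb 1^TA_y\pi}.\tag{1}$$

Let $p_k=P^T\pi_{k-1}$. Given the earlier observations, $y_k=y$ with probability $b_y^Tp_k$. We split each column of $B$ into a length and a direction:

$$b_y=\alpha_yd_y,\qquad \alpha_y=\mathbb 1^Tb_y,\qquad d_y\in\Delta.$$

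### 2.2 Problem formulations

We observe the *readings* $z_k=\pi_k+w_k$, where $w_k$ is noise.

**Problem 1** (Inverse filtering with unknown dynamics, sensor and noise). *Given $z_0,\dots,z_{N+1}$, estimate $Y$, $P$, $B$ and the observations.*

**Problem 2** (Optimal accuracy). *If $\|w_k\|_\infty\le\sigma$, find the best attainable order of the error in terms of $N$ and $\sigma$.*

Symbols can be recovered only up to relabelling. All our error bounds hold after one common permutation of the labels.

### 2.3 Assumptions

The first two assumptions are those under which [1] recovers the observations.

**Assumption 1** (Positivity). *All entries of $P$ and $B$ are positive.*

**Assumption 2** (Non-parallel likelihoods). *The directions $d_1,\dots,d_Y$ are distinct.*

Fix an integer $r\ge1$ for which $D_r=[d_1^{\otimes r}\dots d_Y^{\otimes r}]$ has full column rank. Apart from the data, $r$ is the only input to our estimators.

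If $B$ has full column rank, $r=1$ works. Under Assumption 2, every $r\ge Y-1$ works. To see this, fix $y$ and choose, for each $y'\ne y$, a linear form that vanishes at $d_{y'}$ but not at $d_y$. Their product, multiplied by a power of $\mathbb 1^Td$, is a form of degree $r$ that vanishes at every direction except $d_y$.

The next assumption replaces knowledge of $P$. Let $\Phi_n(\pi)=\mathbb E[\pi_n\pi_n^T\mid\pi_0=\pi]$.

**Assumption 3** (Excitation). *$P$ is invertible, and there are $L\ge1$ and $\kappa>0$ such that $\Phi_L(\pi)\succeq\kappa I$ for all $\pi\in\Delta$.*

For invertible $P$, this condition is mild and cannot be dropped. The proofs of this and all later statements are in Appendix A.

**Lemma 1.** *Let Assumption 1 hold and let $P$ be invertible, with stationary distribution $\nu$. Let $W$ be the smallest subspace that contains $\nu$ and is invariant under every $A_y$. Then:*

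*i) Assumption 3 holds if and only if $W=\mathbb R^X$;*

*ii) $W=\mathbb R^X$ whenever the rows of $B$ are distinct;*

*iii) if $W\neq\mathbb R^X$ and $\pi_0=\nu$, even the law of the exact posteriors does not determine $P$.*

**Assumption 4** (Noise model). *The $w_k$ are i.i.d. and independent of the HMM, with $\mathbb Ew_k=0$ and $\mathbb 1^Tw_k=0$.*

**Assumption 5** (Readings in the simplex). *Almost surely, $z_k\ge0$ for all $k$.*

The readings in [1] are also probability vectors. Assumption 5 does not imply separated clusters. For example, let $P$ be doubly stochastic, let $\pi_0$ be uniform, and let the rows of $B$ be nearly equal. The posteriors then stay near the centre of $\Delta$, so noise of size $1/(2X)$ is allowed while the $d_y$ are arbitrarily close together. We drop Assumption 5 in Section 4.1.

Our bounds use a single condition number. Put

$$\varepsilon=\min_{i,j}[P]_{ij},\quad \gamma=\sigma_{\min}(P),\quad \rho=\sigma_{\min}(D_r),\quad \underline\alpha=\min\{1,\alpha_1,\dots,\alpha_Y\},\quad m=2r+1,$$

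and

$$\Lambda=\Big(\frac{mX}{\varepsilon\gamma}\Big)^{m}\frac{LY}{\kappa\rho\underline\alpha}.\tag{2}$$

For fixed $r$, this is polynomial in $X$, $Y$, $L$ and the reciprocals of the other parameters. It does not depend on the noise.

## 3 Solution to the inverse filtering problem for readings in the simplex

Assumptions 1–5 hold throughout this section. For $\delta\in(0,1)$, write

$$\langle f_k\rangle=\frac1N\sum_{k=1}^Nf_k,\qquad \eta=\sqrt{\frac{\log(2/\delta)}N}.$$

The symbol $O^*(x)$ denotes a quantity of norm at most $\Lambda^Cx$, where $C$ is an absolute constant. We call $N$ *large* if $N\ge\Lambda^{C'}\log^2(2/\delta)$, where the absolute constant $C'$ is chosen after all the others. If a formula is undefined for the data at hand, the estimator may return anything.

Let $\mathcal F_k$ be generated by $y_1,\dots,y_k,w_0,\dots,w_k$, and let it be trivial for $k<0$. Define the vector $c_k$ by $[c_k]_i=[\pi_k]_i/[p_k]_i$. It spans the nullspace used in [1].

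**Lemma 2.** *We have*

$$\mathbb E[z_k\mid\mathcal F_{k-1}]=P^T\pi_{k-1},\qquad c_k=\frac{d_{y_k}}{d_{y_k}^Tp_k},\tag{3}$$

*and*

$$\langle c_k^{\otimes m}\rangle=\sum_{y=1}^Y\mu_yd_y^{\otimes m},\qquad \mu_y=\big\langle \mathrm I\{y_k=y\}(d_y^Tp_k)^{-m}\big\rangle.\tag{4}$$

*Moreover, with probability at least $1-\delta$, for all $y$,*

$$\mu_y=\alpha_yJ_y+O^*(\eta),\qquad\text{where } J_y=\big\langle(d_y^Tp_k)^{-2r}\big\rangle\ge1.\tag{5}$$

We use (3) to estimate $P$ and the noise law, (4) to estimate the directions, and (5) to estimate the lengths. Equation (5) takes the place of the rank condition.

### 3.1 Estimating the transition matrix

Define

$$\hat P^T=\langle z_{k+1}z_{k-1}^T\rangle\,\langle z_kz_{k-1}^T\rangle^{-1}.\tag{6}$$

**Lemma 3.** *For large $N$, with probability at least $1-\delta$, the matrix $\hat P$ is row-stochastic and $\hat P-P=O^*(\eta)$.*

### 3.2 Removing the noise

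The averages in (4) and (5) involve division by linear functions of the unobserved $p_k$. Since $1/p=\int_0^\infty e^{-ap}da$, they can be expressed through

$$G(s,t)=\big\langle \exp(s^T\pi_k-t^Tp_k)\big\rangle,\qquad t\ge0.$$

For a function $f(s,t)$ and for $d\in\Delta$, set

$$\mathcal T[f]_{i_1\dots i_m}=\int_{\mathbb R_+^m}\frac{\partial^mf}{\partial s_{i_1}\cdots\partial s_{i_m}}\Big(0,\sum_{j=1}^m a_je_{i_j}\Big)da,\qquad
\mathcal J[f](d)=\int_0^\infty\frac{a^{2r-1}f(0,ad)}{(2r-1)!}\,da.\tag{7}$$

Then $\mathcal T[G]=\langle c_k^{\otimes m}\rangle$ and $\mathcal J[G](d_y)=J_y$.

To estimate $G$ we need the cumulant generating function $K(u)=\log\mathbb Ee^{u^Tw_0}$ of the noise. By (3), the vector $z_{k-1}-P^{-T}z_k$ has conditional mean $w_{k-1}$ given $\mathcal F_{k-1}$. For a candidate transition matrix $Q$, we therefore define

$$R_Q(u)=\frac{\langle(z_{k-1}-Q^{-T}z_k)\,e^{u^Tz_{k-1}}\rangle}{\langle e^{u^Tz_{k-1}}\rangle},\qquad K_Q(u)=\int_0^1u^TR_Q(\tau u)\,d\tau,\tag{8}$$

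and

$$G_Q(s,t)=e^{-K_Q(s)-\max\{K_Q(-Qt),\,0\}}\,\big\langle\exp(s^Tz_k-t^TQ^Tz_{k-1})\big\rangle.\tag{9}$$

Our estimate of $G$ is $\hat G=G_{\hat P}$.

**Lemma 4.** *For large $N$, with probability at least $1-\delta$,*

$$\mathcal T[\hat G]=\langle c_k^{\otimes m}\rangle+O^*(\eta),\qquad \mathcal J[\hat G](d)=J_y+O^*(\eta+\|d-d_y\|)$$

*for all $y$ and all $d\in\Delta$.*

For large $t$, the denominator in (8) is exponentially small, and $K_Q(-Qt)$ may be a poor estimate. The proof shows that the last factor of (9) cancels this denominator.

### 3.3 Recovering the sensor and the observations

Let $\hat M_i$ be the $X^r\times X^r$ matrix obtained from $\mathcal T[\hat G]$ by fixing its last index at $i$. Let $\hat M=\sum_i\hat M_i$. We decompose the tensor in three steps.

1. Let $\hat Y$ be the number of eigenvalues of $\hat M$ above $N^{-1/4}$. Form $U$ from corresponding orthonormal eigenvectors, each divided by the square root of its eigenvalue. Put $S_i=U^T\hat M_iU$.
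2. Draw $N$ independent vectors $g$ uniformly from $[-1,1]^X$. Keep the one that maximizes the smallest gap between eigenvalues of $\sum_ig_iS_i$. Let $\hat o_1,\dots,\hat o_{\hat Y}$ be unit eigenvectors of that matrix.
3. Let $\hat d_y$ be the Euclidean projection of $(\hat o_y^TS_i\hat o_y)_{i=1}^X$ onto $\Delta$. Put $\hat\mu_y=(\hat o_y^TU^T\hat M\mathbb 1)^2$.

**Lemma 5.** *There is an absolute constant $C$ with the following property. Apply steps 1–3 to a symmetric tensor that is entrywise within $\eta'$ of $\sum_y\mu_yd_y^{\otimes m}$, where the $\mu_y$ are any numbers in $[1/\omega,\omega]$. Suppose that*

$$(\omega\Lambda)^C\eta'\le N^{-1/4}\le(\omega\Lambda)^{-C}.$$

*Then, with probability at least $1-2^{-N}$, we have $\hat Y=Y$ and $\|\hat d_y-d_y\|+|\hat\mu_y-\mu_y|\le(\omega\Lambda)^C\eta'$ for all $y$.*

Finally, with $[\hat c_k]_i=[z_k]_i/[\hat P^Tz_{k-1}]_i$, set

$$\hat b_y=\frac{\hat\mu_y}{\mathcal J[\hat G](\hat d_y)}\,\hat d_y,\qquad \hat y_k\in\arg\min_y\Big\|\frac{\hat c_k}{\mathbb 1^T\hat c_k}-\hat d_y\Big\|.\tag{10}$$

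**Theorem 1.** *There are absolute constants $C_1,C_2$ such that the following holds under Assumptions 1–5, for every $\pi_0$ and every admissible noise law. If $N\ge\Lambda^{C_2}\log^2(2/\delta)$, then with probability at least $1-\delta$:*

*i) $\hat Y=Y$, and*

$$\|\hat P-P\|+\|\hat B-B\|+\max_y\|\hat d_y-d_y\|\le\Lambda^{C_1}\sqrt{\frac{\log(2/\delta)}N};$$

*ii) $\hat y_k=y_k$ at every time $k\ge1$ for which $\|w_{k-1}\|_\infty$ and $\|w_k\|_\infty$ are at most $\Lambda^{-C_1}$.*

*The integrals can be replaced by finite sums without affecting these conclusions. The estimator then uses $N^{O(r)}$ arithmetic operations, elementary function evaluations and symmetric eigendecompositions of size at most $X^r$.*

**Remark 1.** *If $P$ is known and invertible, Theorem 1 holds with $\hat P=P$ and $L=\kappa=1$, without the excitation condition. If both $P$ and the noise law are known, as in [1, Theorem 3], one can use $K$ in place of $K_Q$. Assumption 3 is then not needed at all, and one takes $\gamma=L=\kappa=1$.*

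## 4 Solution to the inverse filtering problem for large and for small noise

### 4.1 Unbounded noise

Without Assumption 5, the integrals (7) may diverge when applied to $\hat G$. We instead clear the denominators with the weight $h(p)=\prod_i[p]_i^m$. Let $n=mX+r$.

The Taylor coefficients of $G$ at the origin give the averages of all monomials in $(\pi_k,p_k)$. Estimate those of degree at most $n$ by the Taylor coefficients of

$$e^{-K_{\hat P}(s)-K_{\hat P}(-\hat Pt)}\,\big\langle\exp(s^Tz_k-t^T\hat P^Tz_{k-1})\big\rangle.\tag{11}$$

By linearity, this gives an estimate $\mathcal E[f]$ of $\langle f(\pi_k,p_k)\rangle$ for every polynomial $f$ of degree at most $n$.

Write $[c]_i=[\pi]_i/[p]_i$. The entries of $h(p)c^{\otimes m}$ are such polynomials. Apply steps 1–3 to $\mathcal E[h(p)c^{\otimes m}]$, form $\hat D_r$ from the resulting directions, and put

$$\hat b_y=\frac{\mathcal E\big[h(p)\,(e_y^T\hat D_r^\dagger c^{\otimes r})\,(\hat d_y^Tp)^{r-1}\big]}{\mathcal E[h(p)]}\,\hat d_y.\tag{12}$$

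**Theorem 2.** *Let Assumptions 1–4 hold and let $\mathbb E\|w_0\|^{2n}<\infty$. Then $\Pr[\hat Y=Y]\to1$, and the estimators (6) and (12) satisfy*

$$\|\hat P-P\|+\|\hat B-B\|=O_p(N^{-1/2}).$$

The implied constant now depends on the noise moments, and we do not claim that it is polynomial in $X$.

### 4.2 Small noise and exact recovery

The bound in Theorem 1 does not vanish with the noise. To obtain one that does, we take that estimator as a pilot and use a second batch of readings. Let $\langle\cdot\rangle'$ denote the average over $k=N+3,\dots,2N+2$.

As in [2], put $\Psi(a,b)=a^T\otimes(b\mathbb 1^T-I)$. Then $\Psi(a,b)\operatorname{vec}A=(b\mathbb 1^T-I)Aa$, and (1) becomes

$$\Psi(\pi_{k-1},\pi_k)\operatorname{vec}A_{y_k}=0.$$

Since $\Psi$ is affine in each argument, this equation remains true on average when readings replace posteriors. Let $\hat T_y$ be the map (1) built from $\hat P$ and $\hat d_y$, and define

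$$a_k=\hat T_{\hat y_{k-1}}(z_{k-2}),\qquad \hat\Gamma_y=\big\langle\mathrm I\{\hat y_k=y\}\,\Psi(a_k,\hat T_y(a_k))^T\,\Psi(z_{k-1},z_k)\big\rangle'.\tag{13}$$

Let $\operatorname{vec}V_y$ be a unit right singular vector of $\hat\Gamma_y$ for its smallest singular value. Let $\check d_y$ be the entrywise reciprocal of $V_y^{-T}\mathbb 1$, scaled to sum to one. With $\check D=[\check d_1\dots\check d_Y]$, put

$$\check P=V_1^T\operatorname{diag}(V_1^{-T}\mathbb 1),\qquad \check B=\check D\operatorname{diag}(\check D^\dagger\mathbb 1).\tag{14}$$

**Theorem 3.** *Under Assumptions 1–5, there are $C_0,\sigma_0>0$, depending only on $(P,B,r)$ and locally uniform in $(P,B)$, with the following property. Suppose that $\|w_k\|_\infty\le\sigma\le\sigma_0$ almost surely and that $N\ge C_0\log^2(2/\delta)$. Then, with probability at least $1-\delta$:*

*i) $\hat y_k=y_k$ for all $k\ge1$;*

*ii) $\|\check P-P\|+\max_y\|\check d_y-d_y\|\le C_0\,\sigma\sqrt{\log(2/\delta)/N}$;*

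*iii) if $B$ has full column rank, the same bound holds for $\|\check B-B\|$.*

*In particular, these reconstructions are exact when $\sigma=0$.*

## 5 Lower bounds for the inverse filtering problem

Call two models *confusable* if the laws of $(z_0,\dots,z_N,y_1,\dots,y_N)$ under them are within $1/2$ in total variation. We include the observations in the data, which only strengthens the lower bounds. By Le Cam's two-point argument [15, Chapter 2], every estimator then errs by at least half the distance between the two models, with probability at least $1/4$ under one of them.

**Theorem 4.** *Let $(P,B)$ satisfy Assumptions 1 and 2, and let $\pi_0>0$. There are $c_0,\sigma_1>0$, depending only on $(P,B,\pi_0)$, such that the following holds for every $N$.*

*i) For each $\sigma\in(0,\sigma_1]$, there is a noise law with $\|w_k\|_\infty\le\sigma$ under which $(P,B)$ is confusable with every $(P',B')$ satisfying $\|P'-P\|+\|B'-B\|\le c_0\sigma/\sqrt N$. Assumptions 4 and 5 hold for all these models.*

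*ii) If $B$ does not have full column rank, there is $B'$ with $\|B'-B\|=c_0/\sqrt N$ such that $(P,B)$ and $(P,B')$ are confusable under every noise law satisfying Assumption 4, including $w_k=0$.*

The columns of $B$ are distinct, so for small $c_0$ relabelling does not reduce these distances.

These results answer Problem 2 for all $\sigma\in[0,1]$. The upper bound for $\sigma>\sigma_0$ comes from Theorem 1, and the lower bound for $\sigma>\sigma_1$ comes from the noise law at level $\sigma_1$. Near any model satisfying Assumptions 1–3, with $\pi_0>0$ and noise satisfying Assumptions 4 and 5, the optimal error has the following order for large $N$. The constants depend on the model.

| | $B$ of full column rank | $B$ not of full column rank |
|---|---|---|
| Error in $P$ | $\sigma/\sqrt N$ | $\sigma/\sqrt N$ |
| Error in $B$ | $\sigma/\sqrt N$ | $1/\sqrt N$ |

## 6 Conclusions

The dynamics and the sensor of an HMM can be estimated at the parametric rate from noisy filter outputs, without knowledge of the noise law. Full column rank of $B$ decides whether the error in $B$ vanishes with the noise, and it is not needed for consistency.

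We have not optimized the exponents in Theorem 1 or tested the estimators numerically. Our proofs use a matched filter and noise that is independent of the posterior. Mismatched filters are not covered, and neither is state-dependent noise such as that produced by rounding or by projection onto the simplex.

# A Proofs

We use the sub-Gaussian norm $\|\xi\|_\psi=\sup_{q\ge1}q^{-1/2}(\mathbb E|\xi|^q)^{1/q}$. It satisfies Minkowski's integral inequality, and $|\xi|\le C\|\xi\|_\psi\sqrt{\log(2/\delta)}$ with probability at least $1-\delta$. Hence, if at most $\Lambda^C$ variables each have $\psi$-norm $O^*(N^{-1/2})$, they are all $O^*(\eta)$ with probability at least $1-\delta$. When combining a bounded number of events, we divide $\delta$ among them without comment.

Suppose that $\zeta_k$ is adapted to a filtration $(\mathcal H_k)$, that $|\zeta_k|\le b$, and that $\mathbb E[\zeta_k\mid\mathcal H_{k-\ell}]=0$. Then

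$$\|\langle\zeta_k\rangle\|_\psi\le Cb\ell/\sqrt N.\tag{15}$$

Indeed, each residue class of $k$ modulo $\ell$ gives a martingale difference sequence, to which the Azuma–Hoeffding inequality applies. Vectors, matrices and complex variables are treated one real coordinate at a time.

## A.1 Proof of Lemma 1

*Proof of i).* If $W\ne\mathbb R^X$, all posteriors started from $\nu$ lie in $W$, so every $\Phi_L(\nu)$ is singular.

Conversely, let $W=\mathbb R^X$. Every word of observations has positive probability, so the range of $\Phi_n(\pi)$ is

$$W_n(\pi)=\operatorname{span}\{A_{y_n}\cdots A_{y_1}\pi:\ y_1,\dots,y_n\in\{1,\dots,Y\}\}.$$

Since $\sum_yA_y=P^T$, we have $W_{n+j}(\pi)\supseteq W_n((P^T)^j\pi)$. In particular, the spaces $W_n(\nu)$ increase to $W$, so $W_n(\nu)=\mathbb R^X$ for some $n$. The same then holds in a neighbourhood of $\nu$. For large $j$, the matrix $(P^T)^j$ maps $\Delta$ into that neighbourhood. Thus $\Phi_{n+j}\succ0$ on $\Delta$, and continuity and compactness give $\kappa$.

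*Proof of ii).* We have $P^TW\subseteq W$, with equality because $P$ is invertible. Hence $W$ is invariant under every $\operatorname{diag}(b_y)$. If the rows of $B$ are distinct, some linear combination of these matrices has distinct diagonal entries. Every coordinate projection is a polynomial in that combination. As $\nu>0$, the space $W$ contains every $e_i$.

*Proof of iii).* Choose nonzero $v\perp W$ and $u\perp\mathbb 1$. For small $\tau\neq0$, the matrix $P'=P+\tau vu^T$ is positive, invertible and stochastic. The matrices $A_y$ of the two models agree on $W$. The models therefore have the same updates and observation probabilities along every path from $\nu$. $\square$

## A.2 Proof of Lemma 2

The noise is centered and independent of the HMM, so

$$\mathbb E[z_k\mid\mathcal F_{k-1}]=\sum_y(b_y^Tp_k)\frac{\operatorname{diag}(b_y)p_k}{b_y^Tp_k}=p_k.$$

The formula for $c_k$ restates (1), and (4) follows from it.

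We have $\varepsilon\le d_y^Tp_k\le1$. The $k$th summand of $\mu_y$ is therefore at most $\varepsilon^{-m}$. Its conditional mean given $\mathcal F_{k-1}$ is $\alpha_y(d_y^Tp_k)^{1-m}=\alpha_y(d_y^Tp_k)^{-2r}$. Now (15) gives (5). $\square$

## A.3 Proof of Lemma 3

Put $\hat H_j=\langle z_{k+j}z_{k-1}^T\rangle$ for $j=0,1$, and $H=\langle\pi_{k-1}\pi_{k-1}^T\rangle$. By (3),

$$\mathbb E[z_{k+j}z_{k-1}^T\mid\mathcal F_{k-1}]=(P^T)^{j+1}\pi_{k-1}(\pi_{k-1}+w_{k-1})^T.$$

The term containing $w_{k-1}$ has mean zero given $\mathcal F_{k-2}$. Hence (15), with $\ell\le3$, gives $\hat H_j=(P^T)^{j+1}H+O^*(\eta)$.

For $k>L$, the matrix $\pi_{k-1}\pi_{k-1}^T-\Phi_L(\pi_{k-1-L})$ has mean zero given $\mathcal F_{k-1-L}$. By (15) and Assumption 3,

$$\lambda_{\min}(H)\ge\kappa(1-L/N)-O^*(\eta)\ge\kappa/2.$$

For large $N$ it follows that $\|\hat H_0^{-1}\|\le4/(\gamma\kappa)$, and so

$$\hat P^T-P^T=(\hat H_1-P^T\hat H_0)\hat H_0^{-1}=O^*(\eta).$$

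In particular, $\hat P$ is positive. Finally, $\mathbb 1^T\hat H_1=\mathbb 1^T\hat H_0$ gives $\hat P\mathbb 1=\mathbb 1$. $\square$

## A.4 Proof of Lemma 4

Write $|t|=\mathbb 1^Tt$ for $t\ge0$, and $Z(u)=\langle e^{u^Tz_{k-1}}\rangle$. Let $\mathcal Q$ be the convex set of stochastic matrices $Q$ with $\|Q-P\|\le\min\{\varepsilon,\gamma\}/2$. For $Q\in\mathcal Q$, all entries are at least $\varepsilon/2$ and $\|Q^{-1}\|\le2/\gamma$. Consequently,

$$\|z_{k-1}-Q^{-T}z_k\|_1\le\bar v:=3X/\gamma.$$

Let $\mathbb D=\{s\in\mathbb C^X:\|s\|_\infty\le1/(4\bar v)\}$. Note that $\bar v\ge6$ and $\|w_k\|_1\le2$.

*Step 1: deterministic bounds.* For $s\in\mathbb D$, both $Z(s)$ and $\mathbb Ee^{s^Tw_0}$ are within $0.1$ of $1$. Thus $K_Q$ and $K$, the latter defined by the principal logarithm, are holomorphic near $\mathbb D$. On $\mathbb D$ they satisfy

$$\|R_Q(s)\|_1\le2\bar v,\qquad |K_Q(s)|\le\tfrac12,\qquad |K(s)|\le\tfrac12,\qquad\|\nabla K(s)\|_1\le3.$$

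For real $u$, the vectors $R_Q(u)$ and $\nabla K(u)$ are averages under probability weights. Hence $\|R_Q(u)\|_1\le\bar v$ and $\|\nabla K(u)\|_1\le2$. Also $K(u)\ge0$, by Jensen's inequality.

Assumption 5 gives $t^TQ^Tz_{k-1}\ge\varepsilon|t|/2$. So, for $s\in\mathbb D$, the function (9) is an average of exponentials of modulus at most $2e^{-\varepsilon|t|/2}$.

For real $u$, the Jacobian of $R_Q(u)$ in $u$ is a covariance of bounded vectors under probability weights, so it is $O^*(1)$. The derivative of $R_Q$ in $Q$ is $O^*(1)$, both for real arguments and on $\mathbb D$. Therefore $K_Q(u)$ has derivatives $O^*(1+\|u\|)$ in $(Q,u)$ for real $u$, and $K_Q(s)$ has derivative $O^*(1)$ in $Q$. By the chain rule, each exponent in (9) has local Lipschitz constant $O^*((1+|t|)^2)$ in $(Q,t)$. We conclude that, for $Q\in\mathcal Q$, $s\in\mathbb D$ and $t\ge0$,

$$|G_Q(s,t)|\le2e^{-\varepsilon|t|/2},\qquad \operatorname{Lip}_{(Q,t)}G_Q(s,t)=O^*\big((1+|t|)^2e^{-\varepsilon|t|/2}\big),\tag{16}$$

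where $\operatorname{Lip}$ is the local Lipschitz constant.

*Step 2: the error in $K_P$.* For fixed $u\in\mathbb R^X\cup\mathbb D$, let

$$\xi(u)=\big\langle\big(z_{k-1}-P^{-T}z_k-\nabla K(u)\big)e^{u^Tz_{k-1}}\big\rangle.$$

By (3), the conditional mean of the $k$th summand given $\mathcal F_{k-1}$ is

$$e^{u^T\pi_{k-1}}\big(w_{k-1}-\nabla K(u)\big)e^{u^Tw_{k-1}}.$$

This has mean zero given $\mathcal F_{k-2}$, by the independence of $w_{k-1}$ and the definition of $K$. So (15) applies to $\xi(u)$ with $\ell=2$. Moreover,

$$K_P(u)-K(u)=\int_0^1\frac{u^T\xi(\tau u)}{Z(\tau u)}\,d\tau.\tag{17}$$

On $\mathbb D$ the denominator has modulus at least $0.9$. Therefore

$$\|K_P(s)-K(s)\|_\psi=O^*(N^{-1/2}),\qquad s\in\mathbb D.\tag{18}$$

Now let $u=-Pt$ with $t\ge0$. Then $\|u\|_\infty\le|t|$, and $u^Tz\le-\varepsilon|t|$ for all $z\in\Delta$. For $\tau\in[0,1]$, this gives both

$$\|u^T\xi(\tau u)\|_\psi=O^*\big(|t|e^{-\tau\varepsilon|t|}N^{-1/2}\big)\qquad\text{and}\qquad \frac{Z(u)}{Z(\tau u)}\le e^{-(1-\tau)\varepsilon|t|}.$$

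The second bound holds for every realization of the data. Multiply (17) by $Z(u)$ and apply Minkowski's inequality to obtain

$$\big\|Z(u)\,(K_P(u)-K(u))\big\|_\psi=O^*\big(|t|e^{-\varepsilon|t|}N^{-1/2}\big).\tag{19}$$

*Step 3: the error in $G_P$.* Keep $u=-Pt$ and $s\in\mathbb D$, and define

$$G^\circ(s,t)=e^{-K(s)-K(u)}\big\langle e^{s^Tz_k+u^Tz_{k-1}}\big\rangle.$$

The $k$th summand of $G^\circ-G$ is

$$e^{s^T\pi_k+u^T\pi_{k-1}}\Big(e^{s^Tw_k-K(s)}\,e^{u^Tw_{k-1}-K(u)}-1\Big).$$

It has mean zero given $\mathcal F_{k-2}$. Its modulus is at most $3e^{-\varepsilon|t|}$, because $K(u)\ge0$ and both $\pi_{k-1}$ and $z_{k-1}$ lie in $\Delta$. Thus $\|G^\circ-G\|_\psi\le Ce^{-\varepsilon|t|}N^{-1/2}$.

The map $x\mapsto e^{-\max\{x,0\}}$ is bounded by one and $1$-Lipschitz, and at $x=K(u)$ it equals $e^{-K(u)}$. Hence

$$|G_P(s,t)-G^\circ(s,t)|\le C\,Z(u)\big(|K_P(s)-K(s)|+|K_P(u)-K(u)|\big).$$

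Using (18), (19) and $Z(u)\le e^{-\varepsilon|t|}$, we get

$$\|G_P(s,t)-G(s,t)\|_\psi=O^*\big((1+|t|)e^{-\varepsilon|t|}N^{-1/2}\big).\tag{20}$$

*Step 4: integration.* By Cauchy's formula, the derivative in (7) is the average of

$$\frac{f(\sum_j\beta_je_{i_j},\,t)}{\beta_1\cdots\beta_m}$$

over the torus $|\beta_1|=\dots=|\beta_m|=1/(4m\bar v)$. The first argument lies in $\mathbb D$. So (16) and (20) pass to this derivative at the cost of a factor $(4m\bar v)^m=O^*(1)$.

We also have $(1+x)^3e^{-\varepsilon x/2}\le C\varepsilon^{-3}e^{-\varepsilon x/4}$ for $x\ge0$. The integrals of $e^{-\varepsilon|t|/4}$ against the two measures in (7) are $(4/\varepsilon)^m$ and $(4/\varepsilon)^{2r}$, and both are $O^*(1)$.

By (20) and Minkowski's inequality, the $X^m$ entries of $\mathcal T[G_P-G]$ and the $Y$ numbers $\mathcal J[G_P-G](d_y)$ have $\psi$-norm $O^*(N^{-1/2})$. With the required probability, they are all $O^*(\eta)$.

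On the event of Lemma 3, we have $\hat P\in\mathcal Q$. By (16), replacing $P$ by $\hat P$ changes both functionals by $O^*(\eta)$, and replacing $d_y$ by $d$ changes $\mathcal J$ by $O^*(\|d-d_y\|)$. Since (16) is deterministic, these replacements are valid even when $\hat P$ and $d$ depend on the data. $\square$

## A.5 Proof of Lemma 5

In this proof, $O^*$ hides powers of $\omega\Lambda$. Let $F=D_r\operatorname{diag}(\sqrt{\mu_1},\dots,\sqrt{\mu_Y})$. The slices of the exact tensor and their sum are

$$M_i=F\operatorname{diag}([d_1]_i,\dots,[d_Y]_i)F^T,\qquad M=FF^T.$$

They differ from $\hat M_i$ and $\hat M$ by at most $X^{r+1}\eta'$ in norm. The matrix $M$ has rank $Y$, and its nonzero eigenvalues are at least $\rho^2/\omega$. Weyl's inequality gives $\hat Y=Y$ and $\|U\|^2\le2\omega/\rho^2$.

Since $U^T\hat MU=I$, the square matrix $U^TF$ satisfies $(U^TF)(U^TF)^T=I+O^*(\eta')$. By the polar decomposition, it is within $O^*(\eta')$ of an orthogonal matrix $[o_1\dots o_Y]$. Using $F^T\mathbb 1=(\sqrt{\mu_y})_y$, we obtain

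$$S_i=\sum_y[d_y]_i\,o_yo_y^T+O^*(\eta'),\qquad U^T\hat M\mathbb 1=\sum_y\sqrt{\mu_y}\,o_y+O^*(\eta').\tag{21}$$

For $y\ne y'$, we have $\rho\le\|d_y^{\otimes r}-d_{y'}^{\otimes r}\|\le r\|d_y-d_{y'}\|$. Hence

$$\|d_y-d_{y'}\|_\infty\ge\theta:=\rho/(r\sqrt X).\tag{22}$$

Conditioning on all but one coordinate of $g$ shows that $|g^T(d_y-d_{y'})|\le\theta/Y^2$ with probability at most $Y^{-2}$. So each draw separates all the numbers $g^Td_y$ by $\theta/Y^2$ with probability at least $1/2$. Some draw does so with probability at least $1-2^{-N}$.

In that case, by (21) and Weyl's inequality, the selected $g$ separates these numbers by at least $\theta/(2Y^2)$. The Davis–Kahan theorem then gives $\hat o_y=\pm o_y+O^*(\eta')$ after relabelling. Substitute this and (21) into step 3. Projection onto $\Delta$ does not increase the distance to $d_y$, so the claimed bounds follow. $\square$

## A.6 Proof of Theorem 1 and Remark 1

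*Proof of i).* Work on the events of Lemmas 2–4. By (5), we have $\underline\alpha/2\le\mu_y\le\varepsilon^{-m}$ for large $N$. We may therefore take $\omega=\Lambda$ and $\eta'=O^*(\eta)$ in Lemma 5.

The lower bound on $N$ gives $\eta\le\Lambda^{-C_2/4}N^{-1/4}$. For large $C_2$, the hypothesis of Lemma 5 holds and $2^{-N}\le\delta/4$. Thus $\hat Y=Y$, and

$$\hat d_y=d_y+O^*(\eta),\qquad \hat\mu_y=\alpha_yJ_y+O^*(\eta),\qquad \mathcal J[\hat G](\hat d_y)=J_y+O^*(\eta).$$

Since $J_y\ge1$ and $\alpha_y\le X$, it follows that $\hat b_y=b_y+O^*(\eta)$. Lemma 3 bounds $\hat P-P$.

*Proof of ii).* The denominators in $c_k$ and $\hat c_k$ lie in $[\varepsilon/2,1]$, and both vectors have coordinate sum at least one. Since $c_k/\mathbb 1^Tc_k=d_{y_k}$,

$$\frac{\hat c_k}{\mathbb 1^T\hat c_k}-d_{y_k}=O^*\big(\eta+\|w_{k-1}\|_\infty+\|w_k\|_\infty\big).$$

Choose $C_1$ and then $C_2$ large enough. At the times in question, this error and all the errors $\|\hat d_y-d_y\|$ are then below $\theta/4$. By (22), $\hat y_k=y_k$.

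*Cost.* Truncate each variable in (7) at $N$. Use Riemann sums of mesh $1/N$ for (7) and for $K_Q(-Qt)$. By (16) and Step 4 of Section A.4, truncating and discretizing (7) causes an error $O^*(1/N)$.

The integrand of $K_Q(-Qt)$ has derivative $O^*(|t|^2)$ in $\tau$. Its discretization therefore changes (9) by $O^*(|t|^2e^{-\varepsilon|t|/2}/N)$, which again contributes $O^*(1/N)$. The derivatives at $s=0$ are computed exactly by truncated power-series arithmetic in $m$ variables. There are $X^m$ tensor entries, each with $N^{2m}$ nodes, and $X^m\le N$. The total cost is $N^{O(r)}$.

*Remark 1.* The excitation condition was used only in Lemma 3. If $P$ and $K$ are both known, use $G^\circ$ in place of $\hat G$. It satisfies the bounds (16) in $t$ because $K\ge0$ and $\|\nabla K\|_1\le2$ on $\mathbb R^X$. It satisfies (20) by the first part of Step 3. Neither argument involves $P^{-1}$. $\square$

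## A.7 Proof of Theorem 2

In place of (15) we use Chebyshev's inequality. Adapted variables with bounded second moments and zero conditional mean at lag $\ell$ are uncorrelated at distances of at least $\ell$. Their average is therefore $O_p(N^{-1/2})$. The identities (3) do not use Assumption 5, so the argument of Section A.3 gives $\hat P-P=O_p(N^{-1/2})$.

Regard $K$ as the formal cumulant series through degree $n$. Write $\approx$ when the coefficients of two series differ by $O_p(N^{-1/2})$. The conditional mean calculations in Steps 2 and 3 of Section A.4 hold coefficient by coefficient. They give

$$\xi(u)\approx0\quad\text{through degree }n-1,$$

$$\big\langle e^{s^Tz_k+u^Tz_{k-1}}\big\rangle\approx e^{K(s)+K(u)}\big\langle e^{s^T\pi_k+u^T\pi_{k-1}}\big\rangle\quad\text{through degree }n.$$

Here every summand is a polynomial of degree at most $n$ in the noise, with bounded coefficients. Its second moment is therefore bounded.

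The series $Z$ has constant term one and $O_p(1)$ coefficients, and so does $1/Z$. By (17), $K_P\approx K$ through degree $n$. The coefficients of (11) are polynomials in $\hat P$, $\hat P^{-1}$ and empirical moments of size $O_p(1)$. Replacing $\hat P$ by $P$ changes them by $O_p(N^{-1/2})$. Thus, for every monomial $f$ of degree at most $n$,

$$\mathcal E[f]=\langle f(\pi_k,p_k)\rangle+O_p(N^{-1/2}).\tag{23}$$

By (3),

$$\langle h(p_k)c_k^{\otimes m}\rangle=\sum_y\mu_y'd_y^{\otimes m},\qquad \mu_y'=\big\langle\mathrm I\{y_k=y\}\,h(p_k)(d_y^Tp_k)^{-m}\big\rangle.$$

The summands of $\mu'_y$ are at most $\varepsilon^{-m}$ and have conditional mean at least $\alpha_y\varepsilon^{mX}$. With probability tending to one, Lemma 5 therefore applies with a fixed $\omega$. It gives $\hat Y=Y$ and $\hat d_y-d_y=O_p(N^{-1/2})$. Since $D_r$ has full column rank, $\hat D_r^\dagger-D_r^\dagger=O_p(N^{-1/2})$ as well.

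Finally, $e_y^TD_r^\dagger c_k^{\otimes r}=\mathrm I\{y_k=y\}(d_y^Tp_k)^{-r}$. By (23), the numerator of (12) is within $O_p(N^{-1/2})$ of

$$\Big\langle\frac{\mathrm I\{y_k=y\}\,h(p_k)}{d_y^Tp_k}\Big\rangle=\alpha_y\langle h(p_k)\rangle+O_p(N^{-1/2}).$$

The last equality holds because the $k$th summand has conditional mean $\alpha_yh(p_k)$. The denominator of (12) is $\langle h(p_k)\rangle+O_p(N^{-1/2})$, and $\langle h(p_k)\rangle\ge\varepsilon^{mX}$. Hence $\hat b_y-b_y=O_p(N^{-1/2})$. $\square$

## A.8 Proof of Theorem 3

Constants in this proof may depend on $(P,B,r)$. Fix a symbol $y$.

*Step 1: the reachable posteriors determine $A_y$ up to scale.* Let $\pi^*\in\Delta$ be the Perron vector of the positive matrix $A_1$. Then $T_1(\pi^*)=\pi^*$, and $T_1^j\to\pi^*$ uniformly on $\Delta$. Let $\mathcal S$ be the set of posteriors reachable from $\pi^*$. By Assumption 3, it spans $\mathbb R^X$.

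Suppose that $\Psi(a,T_y(a))\operatorname{vec}A=0$ for all $a\in\mathcal S$. This says that $Aa$ is a multiple of $A_ya$. So every point of $\mathcal S$ is an eigenvector of $A_y^{-1}A$.

The real eigenspaces of $A_y^{-1}A$ meet $\Delta$ in finitely many disjoint compact sets. For large $j$, the set $T_1^j(\mathcal S)\subseteq\mathcal S$ has such a small diameter that it lies in a single eigenspace. It spans $\mathbb R^X$, because $A_1$ is invertible. Hence $A$ is a multiple of $A_y$.

*Step 2: a uniform spectral gap.* Define

$$\Theta_\ell(\pi)=\mathbb E\big[\mathrm I\{y_{\ell+1}=y\}\,\Psi(\pi_\ell,\pi_{\ell+1})^T\Psi(\pi_\ell,\pi_{\ell+1})\,\big|\,\pi_0=\pi\big].$$

Its kernel is the intersection of the kernels of $\Psi(a,T_y(a))$ over all $a$ reachable from $\pi$ in exactly $\ell$ steps. This kernel always contains $\operatorname{vec}A_y$.

For $\pi=\pi^*$, the reachable sets increase with $\ell$ to $\mathcal S$. By Step 1, the kernel is one-dimensional for some $\ell_0$. By continuity, it remains so for $\pi$ in a neighbourhood of $\pi^*$. Choose $j$ such that $T_1^j(\Delta)$ lies in that neighbourhood, and put $\ell=\ell_0+j$. Then

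$$\ker\Theta_\ell(\pi)=\operatorname{span}(\operatorname{vec}A_y)\qquad\text{for all }\pi\in\Delta.$$

By compactness, there is $\lambda>0$ such that $\Theta_\ell(\pi)\succeq\lambda I$ on $(\operatorname{vec}A_y)^\perp$ for all $\pi\in\Delta$. Now let

$$\Gamma_y=\big\langle\mathrm I\{y_k=y\}\,\Psi(\pi_{k-1},\pi_k)^T\Psi(\pi_{k-1},\pi_k)\big\rangle'.$$

By (15), $\|\Gamma_y-\langle\Theta_\ell(\pi_{k-\ell-1})\rangle'\|\le C\eta$ with the required probability. For large $C_0$, the second smallest eigenvalue of $\Gamma_y$ is then at least $\lambda/2$.

*Step 3: the perturbation.* Let $E$ be the event that the pilot satisfies Theorem 1 i). It is determined by $z_0,\dots,z_{N+1}$ and the random vectors $g$. Part ii) of that theorem was deduced deterministically from part i). So for small $\sigma_0$, all labels are correct on $E$, which proves i).

On $E$ we also have $\|a_k-\pi_{k-1}\|\le C(\sigma+\eta)$, and hence $\|\hat\Gamma_y-\Gamma_y\|\le C(\sigma+\eta)$. For small $\sigma_0$ and large $C_0$, the second smallest singular value of $\hat\Gamma_y$ is at least $\lambda/4$.

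On $E$, the $k$th summand of $\hat\Gamma_y\operatorname{vec}A_y$ is

$$\mathrm I\{y_k=y\}\,\Psi(a_k,\hat T_y(a_k))^T(z_k\mathbb 1^T-I)A_yz_{k-1},\qquad a_k=\hat T_{y_{k-1}}(z_{k-2}).$$

Define it to be zero outside $E$. Its norm is at most $C\sigma$, because $(\pi_k\mathbb 1^T-I)A_y\pi_{k-1}=0$ when $y_k=y$.

Let $\mathcal H_k$ be generated by the whole observation sequence, the vectors $g$, and $w_0,\dots,w_k$. For $k\ge N+3$, the event $E$, the pilot and $a_k$ are $\mathcal H_{k-2}$-measurable. The noises $w_{k-1}$ and $w_k$ are centered, and are independent of each other and of $\mathcal H_{k-2}$. So the summand has mean zero given $\mathcal H_{k-2}$. By (15), with the required probability,

$$\|\hat\Gamma_y\operatorname{vec}A_y\|\le C\sigma\eta.$$

Expand $\operatorname{vec}A_y$ in the right singular vectors of $\hat\Gamma_y$. Its component orthogonal to $\operatorname{vec}V_y$ has norm at most $4C\sigma\eta/\lambda$. Thus $V_y$ is within $C\sigma\eta$ of $\pm A_y/\|\operatorname{vec}A_y\|$.

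*Step 4: factorization.* Suppose that $V_y=\tau_yA_y$ with $\tau_y\ne0$. Since $P^{-1}\mathbb 1=\mathbb 1$, the entries of $V_y^{-T}\mathbb 1$ are $1/(\tau_y[b_y]_i)$. So $\check d_y=d_y$ and $\check P=P$. If $B$ has full column rank, then $D_1\alpha=B\mathbb 1=\mathbb 1$ gives $D_1^\dagger\mathbb 1=\alpha$, and so $\check B=B$.

The formulas defining $\check P$ and $\check d_y$ are smooth near these exact values. The same is true of $\check B$ in the full-rank case. This proves ii) and iii).

All matrices used in the proof, including $\Phi_L$ and $\Theta_\ell$, are jointly continuous in $(\pi,P,B)$. The constants can therefore be chosen locally uniformly. $\square$

## A.9 Proof of Theorem 4

Constants in this proof may depend on $(P,B,\pi_0)$.

*Proof of i).* Let $\tau=\|P'-P\|+\|B'-B\|$ be small, and run both filters on the same observation sequence. By Birkhoff's theorem [16], a positive matrix contracts Hilbert's projective metric

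$$d_H(a,b)=\log\max_{i,j}\frac{[a]_i[b]_j}{[a]_j[b]_i}$$

by a factor less than one. Let $\lambda<1$ be such a factor for all the $A_y$. The entries of $A_y'$ are within a factor $e^{\pm C\tau}$ of those of $A_y$. Hence

$$d_H(\pi_k,\pi_k')\le\lambda\,d_H(\pi_{k-1},\pi_{k-1}')+C\tau.$$

It follows that $\|\pi_k-\pi_k'\|\le C\tau$ for all $k$ and all observation sequences. By positivity, all posterior entries in both models are at least some $\sigma_1>0$.

The conditional probabilities of the next observation are bounded below and differ by at most $C\tau$. By the chain rule, the Kullback–Leibler divergence between the two laws of $(y_1,\dots,y_N)$ is at most $CN\tau^2$. By Pinsker's inequality, their total variation distance is at most $C\tau\sqrt N$.

Fix a smooth even function $f$ on the hyperplane $\mathbb 1^\perp$, supported in $\{\|x\|_\infty\le1\}$, with $f\ge0$ and $\int f^2=1$. Let $w_k/\sigma$ have density $f^2$. For $\sigma\le\sigma_1$, Assumptions 4 and 5 hold in both models. For $v\perp\mathbb 1$, the squared Hellinger distance between the laws of $w_k$ and $w_k+v$ is

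$$\int\big(f(x)-f(x-v/\sigma)\big)^2dx\le\frac{\|v\|^2}{\sigma^2}\int\|\nabla f\|^2.$$

Squared Hellinger distance is subadditive over products. So, given any observation sequence, the two laws of the readings are within $C\tau\sqrt N/\sigma$ in total variation. The joint laws are then within $C\tau\sqrt N(1+1/\sigma)$. This is at most $1/2$ when $\tau\le c_0\sigma/\sqrt N$ and $c_0$ is small.

*Proof of ii).* Choose $v$ with $Bv=0$ and $\|v\|_\infty=1$. For $0<\tau\le1/(2\sqrt N)$, let

$$B'=B\operatorname{diag}(\mathbb 1+\tau v).$$

This matrix is positive and stochastic, and it has the same directions as $B$. The two models therefore have the same maps $T_y$. They also have the same conditional law of the readings given the observations.

After any history, the probabilities of symbol $y$ in the two models are $q_y=b_y^Tp_k$ and $(1+\tau v_y)q_y$. The Kullback–Leibler divergence of the second distribution from the first is at most the chi-square divergence

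$$\sum_yq_y\tau^2v_y^2\le\tau^2.$$

The chain rule and Pinsker's inequality bound the total variation distance by $\sqrt{N\tau^2/2}<1/2$. Finally, $\|B'-B\|=\tau\|B\operatorname{diag}(v)\|$ and $B\operatorname{diag}(v)\ne0$. For small $c_0$, we can choose $\tau$ so that this distance equals $c_0/\sqrt N$. $\square$
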